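# Smoothing preserves unique solvability of generalized absolute value equations only on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu, Han and Ma showed that a smoothing Newton algorithm solves the generalized absolute value equations $Ax+B|x|=b$ whenever they are uniquely solvable for every $b$. We determine how far this principle extends when $|x|$ is the absolute value associated with an arbitrary proper cone. A smoothing function whose Newton matrices are nonsingular for all uniquely solvable equations exists if and only if the cone is symmetric, up to a linear isomorphism. On an irreducible symmetric cone other than a half-line, it must be a translate of $\sqrt{x^2+\mu^2e}$. More generally, we classify all maps at bounded distance from $|x|$ that preserve unique solvability, with no regularity assumption. On an irreducible nonsymmetric cone, only the translates of $|x|$ itself do so.

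*Mathematics Subject Classification.* 90C33, 65H10, 17C20.

*Keywords.* Generalized absolute value equations; Smoothing Newton algorithm; Unique solvability; Symmetric cone; Order antimorphism.

## 1 Introduction

Let $K\subset\mathbb R^n$ be a proper cone, that is, a closed pointed convex cone with interior points, and let $K^*$ be its dual. Every $x$ has a unique Moreau decomposition $x=x^+-x^-$ with $x^+\in K$, $x^-\in K^*$ and $\langle x^+,x^-\rangle=0$. Put $|x|:=x^++x^-$. The system of generalized absolute value equations (GAVE) over $K$ is
$$F(x):=Ax+B|x|=b,\tag{1.1}$$
where $A,B\in\mathbb R^{n\times n}$. With $M:=A+B$ and $N:=A-B$, it is the horizontal linear complementarity problem
$$Mu-Nv=b,\qquad u\in K,\quad v\in K^*,\quad\langle u,v\rangle=0 .$$
The orthant gives the equation of Rohn [16], and second-order cones give that of Hu, Huang and Zhang [8]. We call the pair $(A,B)$ *regular* if (1.1) has exactly one solution for every $b$, and *stable* if moreover $F^{-1}$ is Lipschitz.

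The theory of regular pairs is well developed. On the orthant they are described by the column $\mathcal W$-property [11], or equivalently by the nonsingularity of $A+BD$ for all diagonal $D$ with entries in $[-1,1]$ [22]. Robinson [14] treated polyhedral sets, and Gowda, Sznajder and Tao [5, 6] studied unique solvability on symmetric cones. For recent results on local stability, see [10].

Smoothing Newton algorithms replace $|x|$ by a differentiable function and linearize. On the orthant, their convergence was proved under $\sigma_{\min}(A)>\sigma_{\max}(B)$ in [9] and under an interval condition in [19]. Chen, Yu, Han and Ma [1] then covered all regular pairs, using $\sqrt{x^2+\mu^2}-\mu$. On other cones, the results we know need more than regularity. They assume the singular value condition [12], the Cartesian P-property [2], or uniform nonsingularity [3], which does not follow from unique solvability [18].

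We ask for which cones, and for which smoothing functions, unique solvability alone is enough. Call $\Phi:\mathbb R^n\to\mathbb R^n$ an *approximation* if $\sup_x\|\Phi(x)-|x|\|<\infty$, and a *smoothing* if it is also $C^1$. The maps $\mu\Phi(x/\mu)$ then converge uniformly to $|x|$ as $\mu\downarrow0$. Write $F_\Phi(x):=Ax+B\Phi(x)$.

**Theorem 1.1.** *A proper cone $K$ has a smoothing $\Phi$ such that $A+B\Phi'(x)$ is nonsingular for every $x$ and every regular pair if and only if $K$ is linearly isomorphic to a symmetric cone.*

This excludes the exponential cone and every nonsimplicial polyhedral cone. The theorem follows from a complete classification.

Say that $K=K_1\times\dots\times K_m$ is in *standard form* if its factors are irreducible and every factor that is linearly isomorphic to a symmetric cone is self-dual for the standard inner product. One-dimensional factors are taken to be $\mathbb R_+$. A linear change of variables always achieves this, and Lemma 3.5 shows that nothing is lost.

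**Theorem 1.2.** *Let $K$ be in standard form and let $\Phi$ be an approximation. The following are equivalent.*

1. *$F_\Phi$ is bijective for every regular pair.*
2. *$F_\Phi$ is injective for every stable pair.*
3. *$\Phi(x)=(\Phi_1(x_1),\dots,\Phi_m(x_m))$, where, for some vectors $a_i,\hat a_i$ and numbers $\mu_i\ge0$,*
   - *$\Phi_i$ is $1$-Lipschitz if $K_i=\mathbb R_+$;*
   - *$\Phi_i(x_i)=\sqrt{(x_i-a_i)^2+\mu_i^2e_i}+\hat a_i$ if $K_i$ is any other symmetric cone;*
   - *$\Phi_i(x_i)=|x_i-a_i|+\hat a_i$ if $K_i$ is not symmetric.*

*If $\Phi$ is $C^1$, they are also equivalent to:*

4. *$A+B\Phi'(x)$ is nonsingular for every $x$ and every regular pair.*

Here the square, the square root and the unit $e_i$ are those of the Jordan algebra of $K_i$. On the orthant, the function used in [1] is one choice among many. On a semidefinite cone of order at least two, it is the only choice up to translation and the value of $\mu$.

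The proof constructs non-monotone stable pairs on an arbitrary cone. These force two order conditions on $\Phi$. On an irreducible cone of dimension greater than one, we show that the conditions leave only a translate of $|x|$ or an order antimorphism. Walsh's theorems [20, 21] on antimorphisms then finish the argument. A related rigidity result is the classification of self-scaled barriers [7, 13], where the barrier is assumed from the outset to satisfy the self-scaling identities.

Section 2 recalls the tools we need, and Section 3 proves the two theorems. Section 4 gives the consequences for algorithms. Section 5 contains examples, and Section 6 closes the paper.

**Notation.** We write $u\le\tilde u$ if $\tilde u-u\in K$, and $u\ll\tilde u$ if $\tilde u-u\in\operatorname{int}K$. For the dual vectors $v,k,\rho,\eta$, these symbols refer to $K^*$. An open order interval is written $]u_1,u_2[\;:=\{u:u_1\ll u\ll u_2\}$. A pair is specified either by $A,B$ or by $M,N$.

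## 2 Preliminaries

A proper cone is *irreducible* if there is no nontrivial decomposition $\mathbb R^n=V_1\oplus V_2$ with $K=(K\cap V_1)+(K\cap V_2)$. The dual of an irreducible cone is irreducible.

**Lemma 2.1.** *Let $K$ be irreducible and let $C$ be linear. If every extreme ray of $K$ is spanned by an eigenvector of $C$, then $C$ is a multiple of $I$. This applies in particular if $0\le Cw\le w$ for all $w\in K$.*

*Proof.* The extreme rays generate $K$, so $K$ is the direct sum of its intersections with the eigenspaces. Hence there is only one eigenspace. For the last claim, if $w$ spans an extreme ray and $0\le Cw\le w$, then $Cw\in\mathbb R_+w$. ∎

**Lemma 2.2.** *Let $F$ be injective and let $\Phi$ be a continuous approximation. Then $F_\Phi$ is proper. It is bijective if it is injective, or if it is $C^1$ with a nonsingular Jacobian everywhere.*

*Proof.* Positive homogeneity gives $\|F(x)\|\ge c\|x\|$ for some $c>0$, and $F_\Phi-F$ is bounded. The rest follows from invariance of domain and Hadamard's global inverse theorem. ∎

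**Lemma 2.3** ([15, Chapter 12]). *A continuous monotone map $\mathbb R^n\to\mathbb R^n$ has closed convex fibers. Its range has convex closure and contains the interior of that closure. If the map is strongly monotone, it is bijective.*

A *symmetric cone* is a self-dual homogeneous cone. We use the following facts from [4]. Such a cone is the cone of squares of a Euclidean Jordan algebra with unit $e$, and $|x|=\sqrt{x^2}$. For $w\gg0$, the quadratic representation $P(w)$ is a self-adjoint automorphism of $K$, and
$$P(w)^t=P(w^t),\qquad (P(w)u)^{-1}=P(w)^{-1}u^{-1}.$$
Inversion reverses the order on $\operatorname{int}K$ and has derivative $-P(u^{-1})$ at $u$. The extreme rays are spanned by the primitive idempotents $r$, and $P(r)$ is the orthogonal projector onto $\mathbb Rr$.

An *order antimorphism* is a bijection that reverses the order and whose inverse does too.

**Theorem 2.4** ([20, 21]). *Let $K$ be an irreducible proper cone of dimension greater than one.*

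(i) *If $T:\operatorname{int}K\to\operatorname{int}K^*$ is an order antimorphism, then $T(\lambda u)=\lambda^{-1}T(u)$ for $\lambda>0$, and $K$ is linearly isomorphic to a symmetric cone.*

(ii) *An order automorphism of $\operatorname{int}K$ that is homogeneous of degree one is linear.*

Homogeneity is proved in [21] for antimorphisms of a cone without one-dimensional factors. To obtain (i), apply that result to $(u,v)\mapsto(T^{-1}v,Tu)$ on $\operatorname{int}(K\times K^*)$. Symmetry then follows from [20, Theorem 1.1 and the proof of Corollary 1.2]. Part (ii) is due to Noll and Schäffer; see [20, Theorem 2.3].

## 3 The admissible smoothing functions

Call an approximation *admissible* if it satisfies statement 2 of Theorem 1.2. Put
$$p(x):=\tfrac12(\Phi(x)+x),\qquad q(x):=\tfrac12(\Phi(x)-x),\qquad\Gamma:=\{(p(x),q(x)):x\in\mathbb R^n\}.$$
A *chord* of $\Phi$ is a pair $(h,k)=(p(x)-p(\tilde x),\,q(\tilde x)-q(x))$. It satisfies
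$$h+k=x-\tilde x,\qquad h-k=\Phi(x)-\Phi(\tilde x),\qquad Mh+Nk=F_\Phi(x)-F_\Phi(\tilde x).\tag{3.1}$$

### 3.1 The square-root smoothing function

Sufficiency rests on an exact mean value property. It combines the scaling of Nesterov and Todd [13] with the automorphism invariance of complementarity used in [5].

**Lemma 3.1.** *Let $\Phi$ be as in statement 3 of Theorem 1.2. Then every chord of $\Phi$ is a chord of $|\cdot|$. If $\Phi$ is $C^1$, so is $(p'(x)d,-q'(x)d)$ for all $x$ and $d$.*

*Proof.* We may treat one factor at a time and ignore translations. There is nothing to prove if $\Phi=|\cdot|$.

On $\mathbb R_+$, the Lipschitz bound gives $hk\ge0$. If $h,k\ge0$, then $(h,k)$ is the chord of $|\cdot|$ at the points $h$ and $-k$. The other sign follows by exchanging the two points.

Let $\Phi(x)=\sqrt{x^2+4\nu^2e}$ with $\nu>0$. Then $p(x)\gg0$ and $q(x)=\nu^2p(x)^{-1}$. Put $u=p(x)$, $\tilde u=p(\tilde x)$, $g_1=P(u^{-1/2})$ and $w=g_1\tilde u$. Then $g_1h=e-w$, and
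$$k=\nu^2g_1(w^{-1}-e)=\nu^2g_1P(w^{-1/2})g_1h=g^\top gh,\qquad g:=\nu P(w^{-1/4})g_1 .$$
For the derivative, the same identity $k=g^\top gh$ holds with $g=\nu g_1$. In both cases $g$ and $g^\top$ are automorphisms of $K$.

With $s:=gh$, define
$$y:=g^{-1}s^+-g^\top s^-,\qquad\tilde y:=g^{-1}s^--g^\top s^+ .$$
These are Moreau decompositions. Therefore $y^+-\tilde y^+=g^{-1}s=h$ and $\tilde y^--y^-=g^\top s=k$. ∎

### 3.2 Stable pairs on an arbitrary cone

For necessity we need a large supply of stable pairs.

**Lemma 3.2.** *Suppose that $\langle u,Mu\rangle>0$ on $K\setminus\{0\}$, and that the compression of $M$ to every two-dimensional subspace meeting $K\setminus\{0\}$ has positive determinant. Then the pair given by $M$ and $N=I$ is stable.*

*Proof.* Let $F(x)=F(\tilde x)$, and put $u=x^+$, $\tilde u=\tilde x^+$. Pairing $M(u-\tilde u)=x^--\tilde x^-$ with $u$ and with $\tilde u$ gives
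$$0\le\langle u,Mu\rangle\le\langle u,M\tilde u\rangle,\qquad0\le\langle\tilde u,M\tilde u\rangle\le\langle\tilde u,Mu\rangle .$$
If $u,\tilde u$ were independent, the compression to their span would have nonpositive determinant. So they are dependent, and $u-\tilde u\in\pm K$. The two inequalities also give $\langle u-\tilde u,M(u-\tilde u)\rangle\le0$. Hence $u=\tilde u$, and then $x=\tilde x$. By Lemma 2.2, $F$ is bijective.

By compactness, the hypotheses survive all perturbations of $M$ of norm less than some $\varepsilon>0$. It follows that
$$\|F(x)-F(\tilde x)\|\ge\varepsilon\|x^+-\tilde x^+\|$$
for all $x,\tilde x$, since otherwise a rank-one perturbation of that size would destroy injectivity. As $x^-=Mx^+-F(x)$, the map $F^{-1}$ is Lipschitz. ∎

**Lemma 3.3.** *In each of the following cases there is a stable pair with $Mh+Nk=0$.*

(a) *$K=K_1\times\dots\times K_m$, with $m\geq 1$ and arbitrary proper factors, and $\langle h_i,k_i\rangle<0$ for some $i$.*

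(b) *$k\in\operatorname{int}K^*$ and $h\notin K$.*

(c) *$h\in\operatorname{int}K$ and $k\notin K^*$.*

*Proof.* (a) Choose $N=\operatorname{diag}(\theta_1I,\dots,\theta_mI)$ with all $\theta_j>0$ and $\langle h,Nk\rangle<0$. There is a positive definite $M$ with $Mh=-Nk$, and it satisfies Lemma 3.2. The map $F$ is the composition of $y\mapsto My^+-y^-$ with the bi-Lipschitz bijection $x\mapsto x^+-Nx^-$. So the pair is stable.

(b) By (a), we may assume $\kappa:=\langle k,h\rangle\ge0$. Since $h\notin K$, there is $\rho\in\operatorname{int}K^*$ with $\langle\rho,h\rangle=-1$. Let $R$ have columns $k,\rho$, and put
$$M_0:=k\rho^\top-\delta\rho(k+\kappa\rho)^\top=R\begin{pmatrix}0&1\\-\delta&-\delta\kappa\end{pmatrix}R^\top .$$
Then $M_0h=-k$. Fix $\delta>0$ so small that
$$\langle u,M_0u\rangle=\langle\rho,u\rangle\,\langle(1-\delta)k-\delta\kappa\rho,\,u\rangle>0\quad\text{on }K\setminus\{0\}.$$
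Let $S$ be the orthogonal projector onto $h^\perp$, and let $M:=M_0+\varepsilon S$ with $\varepsilon>0$. Then $Mh=-k$, and the first hypothesis of Lemma 3.2 holds.

Consider a plane meeting $K\setminus\{0\}$, with orthonormal basis $W=[w_1\ w_2]$. We have
$$\det(W^\top MW)=d_0+\varepsilon d_1+\varepsilon^2d_2,\qquad d_0=\delta\det(R^\top W)^2\ge0,\quad d_2=\det(W^\top SW)\ge0 .$$
The coefficients depend only on the plane, and do so continuously.

Suppose $d_0=0$. We may choose the basis with $R^\top w_2=0$, so that $M_0w_2=M_0^\top w_2=0$. Then $\langle w_1,M_0w_1\rangle>0$, because the plane meets $K\setminus\{0\}$. Also $w_2\notin\mathbb Rh$, because $\langle\rho,h\rangle\ne0$. Hence
$$d_1=\langle w_1,M_0w_1\rangle\|Sw_2\|^2>0.$$

The planes under consideration form a compact set. So $d_0$ is bounded away from zero on those with $d_1\le0$, and all the determinants are positive for small $\varepsilon$. Lemma 3.2 applies.

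(c) Apply (b) to $K^*$. The substitution $x\mapsto-x$ exchanges the roles of $K,M,h$ and $K^*,N,k$. ∎

### 3.3 Reformulation as order conditions

**Lemma 3.4.** *Let $\Phi$ be admissible. Then $\Phi$ is $1$-Lipschitz, and all $(u,v),(\tilde u,\tilde v)\in\Gamma$ satisfy*
$$\langle u-\tilde u,\tilde v-v\rangle\ge0,\tag{G1}$$
$$v\ll\tilde v\ \Longrightarrow\ \tilde u\le u,\tag{G2}$$
$$\tilde u\ll u\ \Longrightarrow\ v\le\tilde v.\tag{G3}$$
*If $K=K_1\times\dots\times K_m$, then $\Phi(x)=(\Phi_1(x_1),\dots,\Phi_m(x_m))$, and each $\Phi_i$ is admissible for $K_i$.*

*Proof.* By (3.1), no chord of $\Phi$ falls under Lemma 3.3. This gives (G1)–(G3) and $\langle h_i,k_i\rangle\ge0$ for each $i$. The last inequality says that $\|h_i-k_i\|\le\|h_i+k_i\|$. So the $i$th component of $\Phi$ is a $1$-Lipschitz function of $x_i$ alone. Finally, a stable pair for $K_i$ extends to one for $K$ by taking $A=I$, $B=0$ on the other factors. ∎

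**Lemma 3.5.** *Let $\Phi$ be admissible for $K$ and let $g$ be invertible. Then $\{(gu,g^{-\top}v):(u,v)\in\Gamma\}$ is the set $\Gamma$ of an admissible approximation for $gK$. This operation preserves the $C^1$ property and statements 1 and 4 of Theorem 1.2.*

*Proof.* Put $\psi:=gp-g^{-\top}q$. By (G1), for some $c>0$,
$$\|\psi(x)-\psi(\tilde x)\|^2\ge\|gh\|^2+\|g^{-\top}k\|^2\ge c\|x-\tilde x\|^2 .$$
Thus $\psi$ is a bi-Lipschitz bijection, and a diffeomorphism if $\Phi$ is $C^1$. The required map is $\hat\Phi:=(gp+g^{-\top}q)\circ\psi^{-1}$.

Since $(gK)^*=g^{-\top}K^*$, the same construction turns the absolute value of $K$ into that of $gK$. The latter is Lipschitz, and $p(x)-x^+=q(x)-x^-$ is bounded. Hence $\hat\Phi$ is an approximation. Under these changes of variable, both the original and the approximated equation for $M,N$ over $gK$ become those for $Mg,Ng^{-\top}$ over $K$. This proves the remaining claims. ∎

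From now until the end of Proposition 3.9, $K$ is irreducible, $n\ge2$, and $\Phi$ is admissible. Conditions (G1)–(G3) are unchanged when the two components of $\Gamma$ are exchanged together with $K$ and $K^*$. So each statement below has a dual version.

By (G1), $p$ and $-q$ are monotone. By Lemma 2.3, the closures of $p(\mathbb R^n)$ and $q(\mathbb R^n)$ are convex. They lie at finite Hausdorff distance from $K$ and $K^*$, so these are their recession cones.

Fix $k_0\gg0$. For large $j$ there is then a point $(u_j,jk_0)\in\Gamma$. By (G2), the sequence $u_j$ decreases. It stays at bounded distance from the pointed cone $K$, so it is bounded and has a cluster point $u_0$. By (G2) again, $u_0\le p(x)$ for every $x$. Thus the closure of $p(\mathbb R^n)$ is $u_0+K$. Dually, the closure of $q(\mathbb R^n)$ is $v_0+K^*$ for some $v_0$.

Translating $\Gamma$ by $-(u_0,v_0)$ replaces $\Phi(x)$ by $\Phi(x+u_0-v_0)-u_0-v_0$. We make this translation, so that
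$$\operatorname{int}K\subset p(\mathbb R^n)\subset K,\qquad\operatorname{int}K^*\subset q(\mathbb R^n)\subset K^*.\tag{G4}$$
Define the closed convex sets
$$T(u):=\{v:(u,v)\in\Gamma\},\qquad Z(v):=\{u:(u,v)\in\Gamma\}.$$

**Lemma 3.6.** *Let $(u,v),(\tilde u,\tilde v)\in\Gamma$.*

(i) *$Z(v)$ has a least element $c(v)$. If $v\le\tilde v$, then $c(\tilde v)\le c(v)$.*

(ii) *If $0\le\rho\le\tilde v-v$, then $\langle\rho,u-\tilde u\rangle\ge0$.*

(iii) *Let $U\subset\operatorname{int}K$ be open and convex, and let $E$ be a subspace such that $T(U)$ lies in a translate of $E^\perp$. If $u,\tilde u\in U$ and $u-\tilde u\in E$, then $T(u)=T(\tilde u)$.*

(iv) *Let $\eta,\tilde\eta$ be outer normals to $Z(v)$ at $z,\tilde z$. If $\tilde\eta\ll\eta$, then $\tilde z\le z$.*

*Proof.* (i) For $t>0$, choose $u_t\in Z(v+tk_0)$. By (G2) and (G4), $0\le u_t\le z$ for every $z\in Z(v)$. Since $\Gamma$ is closed, a cluster point as $t\downarrow0$ is the least element of $Z(v)$. If $v\le\tilde v$, every point of $Z(\tilde v+tk_0)$ lies below $c(v)$, and we pass to the limit.

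(ii) Choose $u_t\in Z(\tilde v-\rho+tk_0)$. By (G2) and (G4), $0\le u_t\le u$. By (G1), $\langle u_t-\tilde u,\rho-tk_0\rangle\ge0$. Hence
$$\langle\rho,u-\tilde u\rangle\ge\langle\rho,u_t-\tilde u\rangle\ge-t\langle k_0,\tilde u\rangle .$$
Let $t\downarrow0$.

(iii) Put $d=\tilde u-u$, and let $(h,k)$ be the chord at the points $u-v+td$ and $u-v$. For small $|t|$, continuity of $p$ gives $k\in E^\perp$. Then
$$0\le\langle h,k\rangle=\langle td-k,k\rangle=-\|k\|^2,$$
so $u+td\in Z(v)$. The same argument applies at every point of the segment that lies in $Z(v)$. Thus $\{t\in[0,1]:u+td\in Z(v)\}$ is open and closed in $[0,1]$, and $v\in T(\tilde u)$. The reverse inclusion follows by symmetry.

(iv) For $\lambda>0$, the map $p-\lambda q$ is strongly monotone. So there is $(u_\lambda,v_\lambda)\in\Gamma$ with $u_\lambda+\lambda(v-v_\lambda)=z+\eta$. Comparing with $(z,v)$ in (G1) gives
$$\|u_\lambda-z\|^2\le\langle u_\lambda-z,\eta\rangle .$$
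Hence $u_\lambda$ is bounded and $v_\lambda\to v$ as $\lambda\to\infty$. Every cluster point of $u_\lambda$ lies in $Z(v)$, where the right side is nonpositive. Therefore $u_\lambda\to z$ and $\lambda(v-v_\lambda)\to\eta$.

Construct $(\tilde u_\lambda,\tilde v_\lambda)$ from $\tilde z,\tilde\eta$ in the same way. For large $\lambda$ we have $v_\lambda\ll\tilde v_\lambda$. So $\tilde u_\lambda\le u_\lambda$ by (G2), and the claim follows. ∎

### 3.4 The classification

We first show that a set $Z(v)$ with interior points is a whole cone.

**Lemma 3.7.** *If $Z(v)$ has an interior point, then $Z(v)=c(v)+K$ and $v=0$.*

*Proof.* Put $Y:=Z(v)-c(v)\subset K$. If $0\ll w\ll y\in Y$, then (G3) shows that every $\tilde v\in T(c(v)+w)$ satisfies $v\le\tilde v\le v$. Hence $w\in Y$.

Now let $0\le w\le y\in Y$ and $y_0\in\operatorname{int}Y$. Apply this observation to $(1-\varepsilon)w+\varepsilon y_0/2$ and $(1-\varepsilon)y+\varepsilon y_0$, and let $\varepsilon\downarrow0$. We obtain
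$$0\le w\le y\in Y\ \Longrightarrow\ w\in Y.\tag{3.2}$$

Let $\mathbb R_+r=K\cap\rho^\perp$ be an exposed ray, with $\rho\in K^*$. Suppose that $t_0:=\sup\{t:tr\in Y\}$ is finite. Then
$$\tau(y):=\max\{t:y+tr\in Y\},\qquad\ell(y):=\max\{t:y-tr\in K\}$$
are finite, positive and concave on $\operatorname{int}Y$ and $\operatorname{int}K$, respectively.

Fix $y\in\operatorname{int}Y$, and let $\eta\ne0$ be an outer normal to $Y$ at $z:=y+\tau(y)r$. Since $y$ is interior, $\langle\eta,r\rangle>0$. Since $z\gg0$, (3.2) gives $\eta\in K^*$. So $\eta+\rho$ is positive on $K\setminus\{0\}$.

The vector $-\rho$ is an outer normal to $Y$ at $t_0r$. Lemma 3.6(iv) therefore gives $t_0r\le z$, that is, $\ell(y)+\tau(y)\ge t_0$. Conversely, $0\le(\ell(y)+\tau(y))r\le z$, so (3.2) gives $\ell(y)+\tau(y)\le t_0$.

Two concave functions with constant sum are affine. Moreover, $\ell$ is positively homogeneous, and every ray in $\operatorname{int}K$ meets $\operatorname{int}Y$. So $\ell$ agrees on $\operatorname{int}K$ with a linear form $\bar\ell$. The rank-one map $Cw:=\bar\ell(w)r$ satisfies $0\le Cw\le w$ on $K$. This contradicts Lemma 2.1, because $n\ge2$.

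Thus $Y$ contains every exposed ray, and $Y=K$ by Straszewicz's theorem. Now (G3) gives $v\le q(x)$ for all $x$, and (G4) gives $v=0$. ∎

The next lemma rules out approximations that smooth only some directions.

**Lemma 3.8.** *Let $0\ll\underline u\ll\bar u$. Either $]\underline u,\bar u[$ contains an interior point of $Z(0)$, or $\bar v\ll\underline v$ for all $\underline v\in T(\underline u)$ and $\bar v\in T(\bar u)$.*

*Proof.* Consider points $(u_1,v_1),(u_2,v_2)\in\Gamma$ with $\underline u\ll u_1\ll u_2\ll\bar u$. Let $G$ be the smallest face of $K^*$ containing $v_1-v_2$, and choose the points so that $\dim G$ is least. Put $U:=\;]u_1,u_2[$.

By (G3), every $v\in T(U)$ satisfies $v_2\le v\le v_1$. Hence $T(U)\subset v_2+G$, and minimality gives
$$\tilde v-v\in\operatorname{ri}G\quad\text{whenever }\tilde u\ll u\text{ in }U,\ v\in T(u),\ \tilde v\in T(\tilde u).\tag{3.3}$$
If $G=\{0\}$, Lemma 3.7 gives the first alternative. If $G=K^*$, then $\bar v\le v_2\ll v_1\le\underline v$, which is the second. It remains to exclude the case in which $E:=G^\perp$ is neither $\{0\}$ nor $\mathbb R^n$.

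For $u\in U$, let $v(u)$ be the element of least norm in $T(u)$, and put $\sigma(u):=c(v(u))\le u$. We establish three properties of $\sigma$.

First, $\sigma$ is constant along $E$ within $U$, by Lemma 3.6(iii).

Second, $u-\sigma(u)\in E$. To see this, take $\rho\in G$ and $\tilde u\ll u$ in $U$. By (3.3), a positive multiple of $\rho$ lies below $v(\tilde u)-v(u)$. Applying Lemma 3.6(ii) to $(\sigma(u),v(u))$ and $(\tilde u,v(\tilde u))$ gives $\langle\rho,\sigma(u)-\tilde u\rangle\ge0$. Let $\tilde u\to u$. Since $\sigma(u)\le u$, we get $\langle\rho,u-\sigma(u)\rangle=0$.

Third,
$$0\le\sigma(u+w)-\sigma(u)\le w\qquad\text{if }u,u+w\in U\text{ and }w\gg0.\tag{3.4}$$
The left inequality follows from (G3) and Lemma 3.6(i). For the right one, note that $T$ maps $]\sigma(u),u_2[$ into $v_2+G$, by (G3). This interval contains $u+w$ and $\sigma(u)+w$, whose difference lies in $E$. By Lemma 3.6(iii), $\sigma(u)+w\in Z(v(u+w))$. The least element of this set is $\sigma(u+w)$, which proves (3.4).

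Two nearby points $u,\tilde u\in U$ have a common strict lower bound in $U$ at distance $O(\|u-\tilde u\|)$. So (3.4) makes $\sigma$ locally Lipschitz. Let $C$ be its derivative at a point of differentiability. By (3.4) and Lemma 2.1, $C$ is a multiple of $I$. The first property gives $CE=\{0\}$, so $C=0$. The second shows that $I-C$ has its range in $E$, so $C=I$. This is a contradiction. ∎

**Proposition 3.9.** *Either $\Phi(x)=|x|$ for all $x$, or $T$ restricts to an order antimorphism from $\operatorname{int}K$ onto $\operatorname{int}K^*$.*

*Proof.* Suppose that $Z(0)$ has an interior point, so that $Z(0)=c+K$ with $c:=c(0)$. Let $u\in\operatorname{int}K\setminus(c+K)$, and choose $\bar u\gg u$ outside $c+K$. Then $]u,\bar u[$ misses $Z(0)$, so Lemma 3.8 gives $T(u)\subset\operatorname{int}K^*$. By (G2), $u\le c$. Thus $\operatorname{int}K\setminus(c+K)$ is bounded.

If $c\ne0$, there is $\rho\in\partial K^*$ with $\langle\rho,c\rangle>0$, since $\partial K^*$ spans $\mathbb R^n$. Choose a nonzero $r\in K\cap\rho^\perp$, and $u\gg0$ with $\langle\rho,u\rangle<\langle\rho,c\rangle$. The ray $u+\mathbb R_+r$ then lies in that bounded set, which is impossible.

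So $(0,0)\in\Gamma$. By (G1) and (G4), $\langle p(x),q(x)\rangle=0$ for all $x$. Hence $x=p(x)-q(x)$ is the Moreau decomposition, and $\Phi(x)=|x|$. Dually, the same conclusion holds if $T(0)$ has an interior point.

Suppose now that neither $Z(0)$ nor $T(0)$ has an interior point. By Lemma 3.8 and its dual, $T$ and $Z$ reverse the strict orders on the open cones. In particular, each maps one open cone into the other.

Let $v\gg0$ and $u,\tilde u\in Z(v)$. If $0\ll w\ll u$, every element of $T(w)$ is $\gg v$, so $w\le\tilde u$ by (G2). Letting $w\to u$ gives $u\le\tilde u$, and by symmetry $u=\tilde u$. Dually, $T$ is single-valued on $\operatorname{int}K$. So $T$ and $Z$ are mutually inverse bijections between the open cones. They reverse the order by Lemma 3.6(i) and its dual. ∎

*Proof of Theorem 1.2.* Statement 3 implies 1, and also 4 when $\Phi$ is $C^1$, by (3.1) and Lemmas 3.1 and 2.2. Statement 4 implies 1 by Lemma 2.2, and 1 clearly implies 2.

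Assume 2. By Lemma 3.4 we may suppose that $K$ is irreducible, and that lemma also settles $n=1$. Let $n\ge2$, and translate so that (G4) holds. If $\Phi\ne|\cdot|$, then Proposition 3.9 and Theorem 2.4(i) show that $K$ is symmetric and that $T$ is homogeneous of degree $-1$.

By Theorem 2.4(ii), the map $w\mapsto T^{-1}(w^{-1})$ is a linear automorphism $g$ of $K$. Thus $T^{-1}(v)=gv^{-1}$. Differentiating and using (G1) gives $\langle d,gP(w)d\rangle\ge0$ for all $d$ and all $w\gg0$. Let $w$ tend to a primitive idempotent $r$. Then
$$\langle d,gr\rangle\langle d,r\rangle\ge0\quad\text{for all }d,$$
which forces $gr\in\mathbb Rr$. By Lemma 2.1, $g=\nu^2I$ for some $\nu>0$. Hence $T(u)=\nu^2u^{-1}$.

By the spectral theorem, every $x$ equals $u-\nu^2u^{-1}$ for some $u\gg0$. Then
$$\Phi(x)=u+\nu^2u^{-1}=\sqrt{x^2+4\nu^2e}.$$
Undoing the translation gives statement 3. ∎

*Proof of Theorem 1.1.* A smoothing with the stated property is admissible by Lemma 2.2. By Lemma 3.5, we may therefore assume that $K$ is in standard form. The absolute value of a proper cone is positively homogeneous and nonlinear, so it is not differentiable at $0$. Hence the list in Theorem 1.2 contains a $C^1$ map exactly when all factors are symmetric. ∎

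## 4 Consequences for algorithms

### 4.1 Breakdown outside the list

The failure described by Theorem 1.1 persists under perturbation of the data.

**Corollary 4.1.** *Let $\Phi$ be a smoothing that is not admissible. There is a nonempty open set of triples $(A,B,b)$ for which $(A,B)$ is stable, $\det F_\Phi'$ takes both signs, and $F_\Phi(x)=b$ has at least three solutions.*

*Proof.* By Lemma 2.2, $F_\Phi'(x_0)$ is singular for some stable pair and some $x_0$. Stable pairs form an open set, because a small Lipschitz perturbation of a bi-Lipschitz bijection is again one. The map $F_\Phi$ is properly homotopic to $F$. So it has degree $s=\pm1$, locally constant in the pair.

Perturb $A$ so that $\det F_\Phi'(x_0)$ has sign $-s$. By Sard's theorem, some regular value $b$ has a preimage near $x_0$ with that sign. The signs at all its preimages sum to $s$, so there are at least two further preimages with sign $s$. All three persist by the implicit function theorem. ∎

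Reducing the smoothing parameter does not repair the pair. For every $\mu>0$, the equation $Ax+\mu B\Phi(x/\mu)=\mu b$ also has at least three solutions.

The classification covers central paths as well. Let $f$ be a convex $C^2$ barrier on $\operatorname{int}K$ with $f(\lambda u)=f(u)-\vartheta\log\lambda$, where $\vartheta>0$.

**Corollary 4.2.** *Let $K$ be in standard form. The central path equation*
$$Mu+tN\nabla f(u)=b\tag{4.1}$$
*has exactly one solution for all $t>0$, all $b$ and all regular pairs if and only if $K$ is symmetric and $f(u)=\mathrm{const}-\sum_i\omega_i\log\det u_i$ with $\omega_i>0$.*

*Proof.* By homogeneity we may take $t=1$. Let $p$ be the inverse of the diffeomorphism $u\mapsto u+\nabla f(u)$ from $\operatorname{int}K$ onto $\mathbb R^n$. Then $q=-\nabla f(p)\in K^*$, and
$$\|p(x)-x^+\|^2=\langle p(x)-x^+,q(x)-x^-\rangle\le\langle p(x),q(x)\rangle=\vartheta .$$
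So $\Phi=p+q$ is a smoothing, and (4.1) is the equation $F_\Phi(x)=b$.

Apply Theorem 1.2. The map $\nabla f$ has domain $\operatorname{int}K$ and is homogeneous of degree $-1$. Hence statement 3 holds exactly when $K$ is symmetric and the $i$th component of $-\nabla f(u)$ is a fixed positive multiple of $u_i^{-1}$. ∎

Up to normalization, these are the self-scaled barriers [7].

### 4.2 Convergence on symmetric cones

Let $K$ be symmetric. For $z=(\mu,x)$, put
$$H(z):=\Big(\mu,\ Ax+B\big(\sqrt{x^2+\mu^2e}-\mu e\big)-b\Big),\qquad\mathcal M(z):=\|H(z)\|^2 .$$
The following is the algorithm of [1], applied to this map.

**Algorithm 1.** Choose $\theta,\delta\in(0,1)$ and $z_0$ with $\mu_0>0$. Set $\mathcal C_0=\mathcal M(z_0)$, and choose $\gamma\in(0,1)$ with $\gamma\mathcal C_0<\mu_0$ and $\gamma\mu_0<1$. For $j=0,1,\dots$:

1. Solve $H'(z_j)d_j=-H(z_j)+(\gamma\mathcal C_j,0)$.
2. If $\|H(z_j+d_j)\|\le\theta\|H(z_j)\|$, take $\alpha_j=1$. Otherwise take the largest $\alpha_j\in\{1,\delta,\delta^2,\dots\}$ with $\mathcal M(z_j+\alpha_jd_j)\le\mathcal C_j-\gamma\|\alpha_jd_j\|^2$.
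3. Set $z_{j+1}=z_j+\alpha_jd_j$ and $\mathcal C_{j+1}=(\mathcal C_j+1)\mathcal M(z_{j+1})/(\mathcal M(z_{j+1})+1)$.

**Corollary 4.3.** *For every regular pair on a symmetric cone, Algorithm 1 is well defined and converges to $z^*=(0,F^{-1}(b))$. If the pair is stable, the convergence is quadratic.*

*Proof.* By Theorem 1.2, $H'(z)$ is nonsingular for $\mu>0$. The estimate in Lemma 2.2 shows that $\mathcal M$ has bounded level sets. With these two facts we follow the argument of [1]. Write $\mathcal M_j=\mathcal M(z_j)$.

Assume inductively that $\mathcal M_j\le\mathcal C_j$ and $0<\gamma\mathcal C_j<\mu_j\le\mu_0$. Since $\mathcal M_j\ge\mu_j^2$,
$$\mathcal M'(z_j)d_j=2(\gamma\mathcal C_j\mu_j-\mathcal M_j)<0 .$$
So the line search terminates. It gives $\gamma\mathcal C_j\le\mu_{j+1}<\mu_j$ and $0<\mathcal M_{j+1}<\mathcal C_{j+1}<\mathcal C_j$, which continues the induction.

Suppose that $\mathcal C_j\downarrow\mathcal C_*>0$. Step 3 gives $\mathcal M_j\to\mathcal C_*$. So the first test in step 2 succeeds only finitely often, and $\alpha_jd_j\to0$. The iterates stay in a compact subset of $\{\mu>0\}$, so $d_j$ is bounded. Also
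$$\limsup_j\mathcal M'(z_j)d_j\le2(\gamma\mu_0-1)\mathcal C_*<0 .$$
This bounds $\|d_j\|$ away from zero. By uniform continuity of $\mathcal M'$ near the compact set, it also bounds $\alpha_j$ away from zero, a contradiction. Therefore $H(z_j)\to0$ and $z_j\to z^*$.

For a stable pair, Lemma 3.1 bounds the inverse of the lower right block of $H'$ by the Lipschitz constant of $F^{-1}$. Since $H$ is Lipschitz, $H'(z_j)^{-1}$ is bounded. The map $H$ is strongly semismooth at $z^*$ [17], so
$$H(z_j)-H'(z_j)(z_j-z^*)=O(\|z_j-z^*\|^2).$$
Moreover, $\mathcal C_j\le(\mathcal C_0+1)\mathcal M_j=O(\|z_j-z^*\|^2)$. It follows that $z_j+d_j-z^*=O(\|z_j-z^*\|^2)$ and $\|z_j-z^*\|=O(\|H(z_j)\|)$. So the first test eventually always succeeds, and the rate is quadratic. ∎

## 5 Examples

**Example 5.1.** The functions $(|t|^s+\mu^s)^{1/s}$ with $s>1$ are used in [9, 12]. Another common choice is $\mu\log(2\cosh(t/\mu))$. All of them are admissible on the orthant. Now take their spectral extensions to a second-order cone of dimension at least three, or to a semidefinite cone of order at least two. Restricting the formula of Theorem 1.2 to $x\in\mathbb Re$ shows that only the power $s=2$ remains admissible. Corollary 4.1 applies to each of the other functions.

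**Example 5.2.** Consider the cone over a square and its usual barrier,
$$K=\{u\in\mathbb R^3:u_1,u_2\ge0,\ |u_3|\le u_1+u_2\},\qquad f(u)=-\log\big(u_1u_2((u_1+u_2)^2-u_3^2)\big).$$
Let
$$M=\begin{pmatrix}1&18&0\\0&1&0\\0&0&1/20\end{pmatrix},\qquad N=I .$$
By Robinson's theorem [14], this pair is stable if the compression of $M$ to the span of every nonzero face has positive determinant. In suitable bases the determinants are as follows.

| Face | Determinant |
|---|---|
| the rays through $(1,0,\pm1)$ and $(0,1,\pm1)$ | $21/20$ |
| the facets $u_1=0$ and $u_2=0$ | $1/20$ |
| the facets $u_3=\pm(u_1+u_2)$ | $1/5$ |
| $K$ | $1/20$ |

So (1.1) has exactly one solution for every $b$. Yet for $t=12$ and $b=(37,-7,0)^\top$, both $(1,3,0)^\top$ and $(6,2,0)^\top$ solve the central path equation (4.1).

## 6 Conclusions

Unique solvability guarantees nonsingular smoothing Newton systems exactly on the symmetric cones. Apart from half-line factors, it does so only for the square-root smoothing. On an irreducible nonsymmetric cone, every bounded modification of $|x|$ other than a translation destroys uniqueness for some stable equation. These results concern approximations chosen independently of $A$ and $B$. They leave open whether an efficiently computable smoothing that depends on the data can replace them.
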